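# Asymptotically sharp learning times for the Powers–Shoham criteria against stationary opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Powers and Shoham ask that a learner in a known, fully observed two-player repeated game come within $\epsilon$, with probability $1-\delta$, of (a) the best-response payoff against stationary opponents, (b) a good equilibrium payoff in self-play, and (c) the security value against anyone. They state a learning time of order $(b/\epsilon)^3/\delta$, where $b$ is the payoff range. Standard no-regret methods give $(b/\epsilon)^2\ln(k/\delta)$ for a game with $k$ outcomes.

We present an algorithm, tuned to $\epsilon$ and $\delta$, whose learning time is $O\big((\sigma^2/\epsilon^2+b/\epsilon)\ln\frac{kb}{\epsilon\delta}\big)$. Here $\sigma^2$ is the payoff variance of a best response in (a), zero in (b), and the worst-case payoff variance of a maximin strategy in (c).

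We also determine leading constants in the limit $\delta\to0$ followed by $\epsilon\to0$. Requirement (a) can be met with leading term $4\sigma^2\epsilon^{-2}\ln(1/\delta)$, uniformly over stationary opponents. This is twice the time needed against a fixed opponent known in advance, and no smaller factor works for all games and opponents. Meeting (c) in optimal time in every game raises the best factor to exactly four. When (a) and (c) may be assigned different confidence levels, we find the exact trade-off for all factors between $9/4$ and $4$.

## 1 Introduction

A guarantee for a learning agent is useful only once it takes effect. The criteria of Powers and Shoham [14] recognize this by bounding the number of rounds after which the agent's realized average payoff must be good. We ask how small that number can be.

**Definition 1** *A stage game consists of finite action sets $A_1,A_2$ and payoff functions $u_1,u_2$ on $A_1\times A_2$. We write $k=|A_1||A_2|$, and $b$ for a bound on the range of each player's payoffs.*

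Both players know the game, including the order in which the actions are listed, and each has at least two actions. In round $t$ the agent and its opponent simultaneously choose $I_t$ and $J_t$, and both choices are then observed. We write $u=u_1$ and $S_t=\sum_{s\le t}u(I_s,J_s)$. A *stationary* opponent draws its actions independently from a fixed distribution $q$. Figure 1 gives two games used later.

| (a) | Left | Right |
|---|---|---|
| Up | 2, 1 | 4, 0 |
| Down | 1, 0 | 3, 1 |

| (b) | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| Plus | $1$ | $1$ | $-1$ | $-1$ |
| Minus | $-1$ | $-1$ | $1$ | $1$ |
| Calm | $\kappa$ | $-\kappa$ | $\kappa$ | $-\kappa$ |

*Figure 1: (a) A commitment game from [6]. (b) Matching Pennies with an extra action of low variance, $0<\kappa<1$. Only the agent's payoffs are shown in (b).*

Even an agent that knows its opponent must wait for chance fluctuations to average out. A learner faces further fluctuations because it randomizes among strategies that it cannot yet rank, and some of these may be much noisier than the right one. Our algorithm controls this second source of noise, and our lower bounds show how much of it is unavoidable.

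Section 2 reviews earlier guarantees and Section 3 refines the criteria. Section 4 gives the algorithm, and Section 5 proves the optimality results.

## 2 Previous guarantees for multi-agent learning

For the class of stationary opponents, the criteria of [14] require a time $T_0$, polynomial in $1/\epsilon$, $1/\delta$, $k$ and $b$, such that each of the following holds with probability at least $1-\delta$ at any $t>T_0$.

**Property 1** *Against a stationary opponent $q$, $S_t/t\ge V_{BR}(q)-\epsilon$, where $V_{BR}(q)=\max_i E_{J\sim q}\,u(i,J)$.*

**Property 2** *In self-play, $S_t/t\ge V_{selfPlay}-\epsilon$, where $V_{selfPlay}$ is the agent's lowest payoff among Nash equilibria that no other Nash equilibrium Pareto dominates.*

**Property 3** *Against any opponent, $S_t/t\ge V_{sec}-\epsilon$, where $V_{sec}$ is the agent's maximin value.*

Theorem 1 of [14] states these properties with $T_0$ proportional to $(b/\epsilon)^3/\delta$. Its sketch for self-play has one copy commit to an optimal mixed strategy while the other best responds. That arrangement does not always give Property 2. In Figure 1(a) the unique equilibrium pays the column player $1$. The row player's optimal commitment is $(\frac12,\frac12)$, against which the column player earns $\frac12$ whatever it does. We therefore handle self-play differently.

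Later work extended the approach to more players and to opponents with bounded memory [4, 15]. For the original problem, exponential weights and the Hoeffding–Azuma inequality [2] give Properties 1 and 3 with $T_0=O((b/\epsilon)^2\ln(k/\delta))$. An opening signal by which copies recognize each other, in the spirit of [15, 16], adds Property 2. We regard this bound as folklore and take it as the one to beat.

Online learning offers finer guarantees for payoffs *averaged over the agent's own randomization*. A learner can have low regret while losing only a constant or polylogarithmic amount relative to a safe baseline [8, 9, 13]. Its regret can also scale with the variance of the comparison action alone, as Chen, Luo and Wei show [5].

Properties 1–3 concern realized payoffs, and the usual conversion adds a term governed by the variance of the learner's own draws [3]. Chen, Luo and Wei identify this term as the obstacle to a high-probability version of their bound. We overcome it when a fixed slack of $\epsilon$ per round is available, which leaves their question without slack untouched. For independent samples, a preference for low variance also underlies the method of Maurer and Pontil [11]. None of these results gives the constants or the trade-off proved below.

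## 3 A finer set of criteria

We measure learning time against the noise in the strategy that the agent ought to be playing. Define
$$\sigma^2(q)=\min_{i\text{ a best response to }q}\operatorname{Var}_{J\sim q}u(i,J),\qquad 
\sigma_{sec}^2=\min_{\pi\in\Pi^*}\max_{y\in Y^*}\operatorname{Var}_{\pi\otimes y}u,$$
where $\Pi^*$ and $Y^*$ are the two players' sets of optimal strategies in the zero-sum game with matrix $u$.

Theorem 2 will show that about $2\sigma^2\epsilon^{-2}\ln(1/\delta)$ rounds are necessary for Property 1 or Property 3 alone, with the corresponding variance. We ask how close one algorithm can come to both limits. The two properties may matter unequally, so we allow them different confidence levels.

**Definition 2** *A pair $(\rho_1,\rho_3)$ is attainable at ratio $R\ge1$ if the following holds for every game and every $\zeta>0$. For all sufficiently small $\epsilon$, and then all sufficiently small $\delta$, a single algorithm satisfies*

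- *Property 1 for every $q$, with failure probability $\delta^R$ and $T_0=(2\rho_1\sigma^2(q)+\zeta)\,\epsilon^{-2}\ln(1/\delta^R)$;*
- *Property 2 with failure probability $\delta$ and $T_0=\zeta\,\epsilon^{-2}\ln(1/\delta)$;*
- *Property 3 with failure probability $\delta$ and $T_0=(2\rho_3\sigma_{sec}^2+\zeta)\,\epsilon^{-2}\ln(1/\delta)$.*

The case $R=1$ is that of a common confidence level.

Our finite-time bounds use an approximation to $\sigma^2_{sec}$. Let $f_\tau(z)=\tau(1-e^{-z/\tau})$, the exponential utility with risk tolerance $\tau$. For $0<\gamma\le1/100$, $|z|\le b$ and $\tau\ge b/\gamma$, Taylor's theorem gives
$$z-\frac{e^\gamma z^2}{2\tau}\le f_\tau(z)\le z,\qquad |f_\tau(z)|\le e^\gamma|z|. \tag{1}$$
Let $W(\tau)\le0$ be the value of the zero-sum game with entries $f_\tau(u(i,j)-V_{sec})$, and put
$$v_\gamma=\sup_{\tau\ge b/\gamma}\big(-2\tau W(\tau)\big).$$

**Lemma 1** *For every maximin strategy $\pi$, $v_\gamma\le e^\gamma\max_j\operatorname{Var}_{i\sim\pi}u(i,j)$. Moreover, $-2\tau W(\tau)\to\sigma_{sec}^2$ as $\tau\to\infty$, so $v_\gamma\to\sigma^2_{sec}$ as $\gamma\to0$.*

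*Proof.* Fix a column $j$ and let $Z=u(i,j)-V_{sec}$ with $i\sim\pi$. Its mean $\Delta$ lies in $[0,b]$, so (1) gives
$$Ef_\tau(Z)\ge\Delta-\frac{e^\gamma(\Delta^2+\operatorname{Var}Z)}{2\tau}\ge-\frac{e^\gamma\operatorname{Var}Z}{2\tau}.$$

For the limit we use Mills' theorem [12]. For matrices $A,B$, as $\lambda\downarrow0$,
$$\operatorname{val}(A+\lambda B)=\operatorname{val}(A)+\lambda\max_\pi\min_y\pi^{\top}By+o(\lambda),$$
where $\pi,y$ range over the optimal strategies of $A$. Since $f_\tau(z)=z-z^2/(2\tau)+O(\tau^{-2})$, we apply it with $A=u-V_{sec}$, $B=-(u-V_{sec})^2$ taken entrywise, and $\lambda=1/(2\tau)$. ∎

## 4 An algorithm

The algorithm takes five inputs: an accuracy $\epsilon\in(0,b]$, a smallest failure probability $\delta_0\in(0,\frac12]$, a trade-off parameter $\alpha\in[\frac14,\frac12]$, a precision $\gamma\in(0,\frac1{100}]$, and an integer grid size $N\in[1,b/\epsilon]$. In the description and the proofs of this section we rescale so that $b=1$ and payoffs lie in $[0,1]$.

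The first component is a *script* for self-play. Take a Nash equilibrium with the largest payoff sum, and then a Pareto optimal point $z^*$ of the convex hull of the payoff vectors that weakly dominates it. Write $z^*$ as a mixture of two outcomes with weights $p$ and $1-p$. All these choices are made by a fixed rule. In its $r$th round the script plays the first outcome if $\lfloor rp\rfloor>\lfloor(r-1)p\rfloor$, and the second otherwise. Such alternation is standard [10].

With $h=\lceil\log_2(2/\delta_0)\rceil$, the agent plays as follows.

```
Greeting: for 2h rounds, alternate between your first two actions
Election: for at most h rounds, play one of those two actions uniformly
          at random; once exactly one player plays its first action,
          stop and call that player the leader
Script:   follow the script, treating the leader as the row player

If the opponent makes a move that a copy could not have made, or the
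election produces no leader, run Learner from the next round onward
```

The main component is *Learner*. Put $a=\alpha\epsilon$ and $\tau_0=1/(\gamma\epsilon N)$, so that $\tau_0\ge1/\gamma$. Learner keeps weights on *candidates*. A candidate $c$ has a strategy $\pi_c$, an aspiration level $\mu_c$, and a risk tolerance $\tau_c\in\{\tau_0,2\tau_0,\dots,N\tau_0\}$. For each tolerance there are:

- one *pure* candidate for each action in $A_1$ and each aspiration in $\{0,\frac1N,\dots,1\}$;
- one *safe* candidate with aspiration $V_{sec}$, whose strategy is set in step 2 below.

Let $K$ be the number of candidates. Set $\eta_c=\gamma/\tau_c$, and initially $w_c=\tau_0/(K\tau_c)$. Each round has five steps.

1. Find the unique $\nu$ for which the numbers $x_c=w_ce^{\eta_c(\mu_c-\nu)}$ sum to one. A bar will denote an average under $x$, as in $\bar\tau=\sum_cx_c\tau_c$.
2. Give the safe candidates an optimal strategy of the game that defines $W(\bar\tau)$.
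3. Draw $c$ with probability proportional to $x_ce^{\mu_c/\bar\tau}$, play $I\sim\pi_c$, and observe $J$.
4. For every candidate compute
$$Y_c=E_{i\sim\pi_c}f_{\bar\tau}\big(u(i,J)-\mu_c\big),\qquad \ell=\frac{\bar\mu+\bar Y-u(I,J)}{\bar\tau},\qquad r_c=Y_c+\tau_c\Big(\frac a{\bar\tau}-\ell\Big).$$
5. Set $w_c=x_c(1+\eta_cr_c)$.

Steps 1 and 5 adapt the multi-scale multiplicative weights of [1, 5], with the product update of [3]. Steps 3 and 4 are the new part. The quantity $\ell$ measures the agent's bad luck in its own draw. Each candidate absorbs this luck in proportion to its tolerance and is paid a matching premium, so a candidate of low tolerance is shielded from its noisy rivals. This borrows Wilson's rule for sharing risk in a syndicate [17]. The tilt in step 3 offsets the risk of mixing candidates with different aspirations.

To state the guarantee, put
$$\beta=\min\Big\{\alpha,\frac{1-\alpha}2\Big\},\qquad \rho_1(\alpha)=\frac1{4\beta(1-\alpha-\beta)},\qquad\rho_3(\alpha)=\frac1{4\alpha(1-\alpha)}.$$
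For $\alpha=\frac14,\frac13,\frac12$ the pair $(\rho_1(\alpha),\rho_3(\alpha))$ is $(2,\frac43)$, $(\frac94,\frac98)$, $(4,1)$ respectively.

**Theorem 1** *There is an absolute constant $C$ such that the following holds for every game, all inputs as above, and every $\delta\in[\delta_0,1)$. In the original payoff units, let*
$$T(\rho,v)=(1+C\gamma)\frac{2\rho v}{\epsilon^2}\ln\frac1\delta+\frac{Cv}{\gamma\epsilon^2}\ln(kN)+\frac{Cb^2}{\gamma^2N\epsilon^2}\ln\frac{kN}{\delta_0}.$$
*The algorithm satisfies*

1. *Property 1 against every stationary $q$, with $T_0=T(\rho_1(\alpha),\sigma^2(q))$;*
2. *Property 2 with $T_0=(3h+1)b/\epsilon$, even with the Pareto optimal point $z^*$ as the benchmark;*
3. *Property 3 with $T_0=T(\rho_3(\alpha),v_\gamma)$.*

*Each guarantee holds for all $t>T_0$ simultaneously with probability at least $1-\delta$.*

Take $\gamma=1/100$ and $\delta_0=\delta$. The choice $N=1$ recovers the folklore bound. The choice $N=\lfloor b/\epsilon\rfloor$ gives
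$$T_0=O\Big(\Big(\frac{v}{\epsilon^2}+\frac b\epsilon\Big)\ln\frac{kb}{\epsilon\delta}\Big),$$
with $v=\sigma^2(q)$, $0$ and $v_\gamma$ for the three properties. In particular, the time for Property 1 is nearly linear in $b/\epsilon$ whenever some best response has variance $O(b\epsilon)$. By Lemma 1, the same is true of Property 3 whenever a pure action attains the security value.

We prove the theorem through three lemmas about Learner, counting rounds from the moment it starts. By (1), $|Y_c|\le e^\gamma$. Since $\bar\tau\ge1/\gamma$ and $\eta_c\le\gamma^2$, it follows that $|\ell|\le3\gamma$ and $|\eta_cr_c|\le\frac12$. The weights therefore stay in $(0,2]$. Define
$$g_c=\eta_c^{-1}\ln(1+\eta_cr_c),\qquad D=1+\ln(2KN)=O(\ln(kN)).$$

**Lemma 2** *On every path, for every candidate $c$ and every $t$,*
$$S_t\ge t(\mu_c-a)+\sum_{s\le t}g_{c,s}-\tau_cD/\gamma .$$

*Proof.* Let $\Psi=\sum_cw_c/\eta_c$, which starts at $\tau_0/\gamma$. Step 1 gives $w_c\ge x_c(1-\eta_c(\mu_c-\nu))$, so $\sum_cx_c/\eta_c\le\Psi+\bar\mu-\nu$. Step 4 gives $\bar\mu+\bar r=u(I,J)+a$. After step 5 the new value of $\Psi$ is thus
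$$\sum_cx_c/\eta_c+\bar r\le\Psi+u(I,J)+a-\nu.$$
As $\Psi$ stays positive, $\sum_{s\le t}\nu_s\le S_t+at+\tau_0/\gamma$.

In each round $\ln w_c$ increases by $\eta_c(\mu_c-\nu+g_c)$. The weight starts at no less than $1/(KN)$ and never exceeds $2$. Hence
$$\sum_{s\le t}\nu_s\ge t\mu_c+\sum_{s\le t}g_{c,s}-(\tau_c/\gamma)\ln(2KN).$$
Combine the two bounds and use $\tau_0\le\tau_c$. ∎

The next lemma removes the agent's own randomization from the analysis.

**Lemma 3** *Fix a candidate and omit its subscript. Let $\theta=1-7\gamma$, $\lambda=\theta/\tau$ and $X=Y-3\eta Y^2$. Against any opponent,*
$$E\big[e^{-\lambda g}\mid\text{past},J\big]\le\exp\Big(-\lambda\Big[X+(1-\gamma)\frac{a\tau}{\bar\tau}\Big]\Big).$$

*Proof.* Condition on the past and on $J$. This fixes every $Y_c$ and leaves $I$ with the law of step 3. By Jensen's inequality in the denominator,
$$Ee^{-u(I,J)/\bar\tau}=\frac{\sum_cx_c\,E_{i\sim\pi_c}e^{-(u(i,J)-\mu_c)/\bar\tau}}{\sum_cx_ce^{\mu_c/\bar\tau}}\le\Big(1-\frac{\bar Y}{\bar\tau}\Big)e^{-\bar\mu/\bar\tau}\le e^{-(\bar\mu+\bar Y)/\bar\tau}.$$
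That is, $Ee^\ell\le1$.

The function $\phi(z)=\ln(1-\theta+\theta e^z)$ has $\phi(0)=0$ and $\phi'(0)=\theta$. For $|z|\le3\gamma$ it has $\phi''(z)\ge\theta(1-\theta)e^{-|z|}\ge6\gamma\theta$. Thus $\theta(\ell+3\gamma\ell^2)\le\phi(\ell)$, and
$$Ee^{\theta(\ell+3\gamma\ell^2)}\le1-\theta+\theta Ee^\ell\le1. \tag{2}$$

Finally, $g\ge r-\eta r^2$ and $r^2\le3(Y^2+a^2\tau^2/\bar\tau^2+\tau^2\ell^2)$. Since $\eta\tau=\gamma$ and $3a/\bar\tau\le1$,
$$g\ge X+(1-\gamma)\frac{a\tau}{\bar\tau}-\tau(\ell+3\gamma\ell^2).$$
Multiply by $-\lambda$, exponentiate, and apply (2). ∎

**Lemma 4** *Let $L=\theta^{-1}\ln(2/\delta)+D/\gamma$. Each of the following holds for Learner, for all $t$ at once, with probability at least $1-\delta/2$.*

*(i) Against a stationary $q$,*
$$S_t\ge t\big(V_{BR}(q)-(\alpha+\beta)\epsilon\big)-\Big(\frac{(1+15\gamma)\sigma^2(q)}{2\beta\epsilon}+2\tau_0\Big)L.$$

*(ii) Against any opponent,*
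$$S_t\ge t(V_{sec}-\alpha\epsilon)-\Big(\frac{(1+3\gamma)v_\gamma}{2\alpha\epsilon}+\tau_0\Big)L.$$

*Proof.* We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $2/\delta$ with probability at most $\delta/2$.

(i) Write $V=V_{BR}(q)$. Let $i$ be a best response of variance $\sigma^2(q)$, and let $\mu$ be the largest grid aspiration not above $V$. Put $Z=u(i,J)-\mu$ and $v=EZ^2$, so that $v\le\min\{1,\sigma^2(q)+1/N\}$.

Let $\tau$ be the smallest grid tolerance that is at least $(1+15\gamma)v/(2\beta\epsilon)$. It exists because $\beta\ge\frac14$ and $N\tau_0\ge100/\epsilon$. It is at most the coefficient of $L$ in (i), because $1/(N\epsilon)=\gamma\tau_0$.

Consider the pure candidate $(i,\mu,\tau)$, and take expectations given the past. From (1) and $\eta\le\gamma^2$,
$$|X|\le e^{2\gamma}|Z|,\qquad EX\ge V-\mu-\frac{e^\gamma v}{2\bar\tau}-\frac{4\gamma v}\tau .$$
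Since $\lambda|X|\le2\gamma$, Taylor's theorem gives $\ln Ee^{-\lambda X}\le-\lambda EX+\lambda^2e^{6\gamma}v/2$. Using Lemma 3, $\lambda\le1/\tau$ and $e^{6\gamma}\le1+7\gamma$, we get
$$-\frac1\lambda\ln Ee^{-\lambda g}\ \ge\ V-\mu+\frac{(1-\gamma)a\tau-e^\gamma v/2}{\bar\tau}-\frac{(1+15\gamma)v}{2\tau}.$$
By the choice of $\tau$, the last fraction is at most $\beta\epsilon$. Because $\beta\le\alpha$, the middle fraction is nonnegative whatever the value of $\bar\tau$.

Hence $\exp\big(-\lambda\sum_{s\le t}(g_s-V+\mu+\beta\epsilon)\big)$ is a supermartingale. With probability at least $1-\delta/2$, for all $t$,
$$\sum_{s\le t}g_s\ge t(V-\mu-\beta\epsilon)-(\tau/\theta)\ln(2/\delta).$$
Lemma 2 now gives (i).

(ii) Take the safe candidate with the smallest tolerance $\tau\ge(1+3\gamma)v_\gamma/(2a)$. It exists since $v_\gamma\le1$. For every $J$, step 2 ensures $Y\ge W(\bar\tau)\ge-v_\gamma/(2\bar\tau)$.

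The map $y\mapsto y-3\eta y^2$ is increasing on $[-2,2]$, so $X\ge-(1+\gamma)v_\gamma/(2\bar\tau)$. As $(1-\gamma)(1+3\gamma)\ge1+\gamma$, the bracket in Lemma 3 is nonnegative. Thus $\exp(-\lambda\sum_{s\le t}g_s)$ is a supermartingale, and Ville's inequality and Lemma 2 give (ii). ∎

*Proof of Theorem 1.* In self-play the election fails with probability $2^{-h}\le\delta$. Otherwise the script starts within $3h$ rounds, and its first $r$ rounds pay each player within $1$ of $r$ times its coordinate of $z^*$. That coordinate is at least the player's payoff in an undominated equilibrium. This proves part 2.

A stationary opponent completes the greeting with probability $(q_1q_2)^h\le4^{-h}\le\delta/2$, where $q_1,q_2$ are the probabilities of its first two actions. Otherwise Learner starts after at most $2h$ rounds and faces fresh draws from $q$. With probability at least $1-\delta$, Lemma 4(i) therefore holds for the whole play, with a further $2h$ subtracted.

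Against an arbitrary opponent, $S_t\ge tV_{sec}-(3h+2)$ at all times before Learner starts. Indeed, the opening rounds lose at most $3h$, rounding in the script loses at most $1$, and a deviation loses at most $1$, while every equilibrium pays at least $V_{sec}$. If Learner starts, apply Lemma 4(ii) conditionally on the history at that moment. Its bound then holds for the whole play, with a further $3h+2$ subtracted.

It remains to divide the terms that do not grow with $t$ by the unused slack per round. This slack is $(1-\alpha-\beta)\epsilon$ in part 1 and $(1-\alpha)\epsilon$ in part 3, and both are at least $\epsilon/4$. Substituting $\tau_0=1/(\gamma\epsilon N)$ and using $N\epsilon\le1$ gives the stated values of $T_0$. ∎

## 5 Optimality results

Our lower bounds apply to all algorithms, including those designed for one game and one choice of $\epsilon$ and $\delta$. They do not use Property 2. We begin with the benchmarks behind Definition 2.

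**Theorem 2** *Fix a game, a stationary opponent $q$ and $\zeta>0$. For all sufficiently small $\epsilon$, and then all sufficiently small $\delta$:*

- *Property 1 against $q$ requires $T_0\ge(2\sigma^2(q)-\zeta)\epsilon^{-2}\ln(1/\delta)$, even if the algorithm is told $q$;*
- *Property 3 requires $T_0\ge(2\sigma_{sec}^2-\zeta)\epsilon^{-2}\ln(1/\delta)$.*

The proofs in this section use the classical change of measure of large deviations theory [7], in the following form.

**Lemma 5** *Let $P$ and $Q$ be laws of a process with $m$ steps. Suppose that, under $Q$, the conditional log-likelihood ratio of each step is at most $M$ in absolute value. Let $H$ be the sum over the steps of the conditional relative entropies of $Q$ with respect to $P$. If $Q(A)\ge\frac13$ and $H\le H_0$ on $A$, then $P(A)\ge\frac16\exp(-H_0-5M\sqrt m)$.*

*Proof.* Under $Q$, $\ln(dQ/dP)-H$ is a sum of $m$ martingale differences bounded by $2M$. By Chebyshev's inequality it exceeds $5M\sqrt m$ with probability less than $\frac16$. On the rest of $A$ we have $dQ/dP\le\exp(H_0+5M\sqrt m)$. ∎

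Throughout, $\epsilon'$ is $\epsilon$ times a fixed constant slightly above $1$. If the conditional mean payoffs under $Q$ sum to at most $t(V-\epsilon')+O(1)$, then Chebyshev's inequality gives $Q(S_t<t(V-\epsilon))\to1$ as $t\to\infty$, uniformly over algorithms.

*Proof of Theorem 2.* For Property 1, let $\mathcal Y=\{q\}$, $V=V_{BR}(q)$ and $\sigma^2=\sigma^2(q)$. For Property 3, let $\mathcal Y$ contain all mixed actions of the opponent, and let $V=V_{sec}$ and $\sigma^2=\sigma^2_{sec}$. We may assume $2\sigma^2>\zeta$. As $\lambda\downarrow0$,
$$\min_\pi\max_{y\in\mathcal Y}E_{\pi\otimes y}e^{-\lambda(u-V)}=1+(\sigma^2/2+o(1))\lambda^2 .$$
In the first case this is a Taylor expansion, since only best responses attain the minimum for small $\lambda$. In the second case the left side is $1-\lambda W(1/\lambda)$, and Lemma 1 applies.

Fix $v\in(0,\sigma^2)$, and choose $\lambda_0>0$ so that the left side is at least $e^{v\lambda^2/2}$ on $[0,\lambda_0]$. Take $\epsilon$ small enough that $\epsilon'<v\lambda_0/2$.

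Suppose that the agent's mixed action after some history is $\pi$. The function
$$F(\lambda,y)=E_{\pi\otimes y}e^{-\lambda(u-V+\epsilon')}$$
is convex in $\lambda\in[0,\lambda_0]$ and linear in $y\in\mathcal Y$. It therefore has a saddle point $(\lambda^*,y^*)$, minimizing in $\lambda$ and maximizing in $y$. Its value $F^*$ lies between $e^{-\epsilon'^2/(2v)}$ and $1$. Also $\lambda^*<\lambda_0$, because $\max_yF(\lambda_0,y)>1$.

Let the opponent play $y^*$ after this history, and let $P$ be the resulting law of play. Under $Q$, draw the round's outcome instead from
$$\pi(i)\,y^*(j)\,e^{-\lambda^*(u(i,j)-V+\epsilon')}/F^*.$$
Optimality of $\lambda^*$ implies $E_Qu\le V-\epsilon'$, with equality if $\lambda^*>0$. The round's relative entropy is thus $-\ln F^*\le\epsilon'^2/(2v)$.

By Lemma 5, the failure probability at a large time $t$ is at least $\exp(-t\epsilon'^2/(2v)-O(\sqrt t))$. Choose $v$ close to $\sigma^2$ and $\epsilon'/\epsilon$ close to $1$. For small $\delta$ this probability exceeds $\delta$ at $t=\lceil(2\sigma^2-\zeta)\epsilon^{-2}\ln(1/\delta)\rceil$. ∎

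We can now say what it costs to learn the opponent, and what it costs to stay safe while doing so.

**Theorem 3**

1. *For every $\alpha\in[\frac14,\frac12]$, the pair $(\rho_1(\alpha),\rho_3(\alpha))$ is attainable at every ratio.*
2. *If $(\rho_1,\rho_3)$ is attainable at some ratio, then $\rho_1\ge2$ and $\rho_3\ge1$. If in addition $\rho_3=1$, then $\rho_1\ge4$.*
3. *If $(\rho_1,\rho_3)$ is attainable at every ratio and $\rho_1\le4$, then*
$$\rho_3\ge\frac{\rho_1}{4(\sqrt{\rho_1}-1)}.$$
*The pairs of part 1 give equality for every $\rho_1\in[\frac94,4]$.*

*Proof.* For part 1, apply Theorem 1 with $N=\lfloor b/\epsilon\rfloor$ and $\delta_0=\delta^R$. Choose $\gamma$ small, using Lemma 1, then $\epsilon$ small, and then $\delta$ small. These choices are uniform in $q$ because $\sigma^2(q)\le b^2$. For $\alpha\ge\frac13$ we have $\rho_1(\alpha)=(1-\alpha)^{-2}$, which gives the equality in part 3. Theorem 2 gives $\rho_3\ge1$.

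In the remaining arguments the agent follows its algorithm under both $P$ and $Q$. We apply Lemma 5 with two steps per round, revealing the agent's action first. Terms $o(1)$ refer to $\epsilon\to0$.

*The factor two.* Consider Matching Pennies, with $I,J\in\{\pm1\}$ and $u=IJ$. Let $q_+$ and $q_-$ have means $\epsilon'/2$ and $-\epsilon'/2$. Both have $V_{BR}=\epsilon'/2$ and $\sigma^2(q_\pm)\le1$.

Under $Q$, draw $J$ from $q_-$ when $I=+1$ and from $q_+$ when $I=-1$. The mean payoff is always $V_{BR}-\epsilon'$, so the agent fails at time $t$ with $Q$-probability tending to one.

One of the two actions, say $+1$, is played at most $t/2$ times with $Q$-probability at least $\frac12$. Let $P$ be play against $q_+$. Only the rounds with $I=+1$ contribute to $H$, and each contributes $(1+o(1))\epsilon'^2/2$. By Lemma 5, the failure probability against $q_+$ is at least
$$\exp\big(-(1+o(1))\,\epsilon'^2t/4-O(\sqrt t)\big).$$
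Comparison with Definition 2 gives $2\rho_1\ge4$.

*The conflict with safety.* Let $(\rho_1,\rho_3)$ be attainable at ratio $R$. Suppose that $\kappa\in(0,1)$ and $d\in(\frac12,1)$ satisfy $\rho_1d^2(1+4\kappa^2)<1$ and $\rho_1\kappa^2R\le\rho_3$. We claim that
$$\rho_3-\rho_1\kappa^2R\,(2d-1)^2\ge1. \tag{3}$$

Use the game of Figure 1(b), and write the opponent's action as a pair of signs $(J',J'')$. The security value is $0$. The only maximin strategy mixes Plus and Minus equally, so $\sigma_{sec}^2=1$. The uniform opponent $q$ has $V_{BR}(q)=0$ and $\sigma^2(q)=\kappa^2$.

If (3) fails, we can choose $c_1>2\rho_1\kappa^2R$ and $c_3>2\rho_3$, with $c_1\le c_3$, such that
$$\frac{c_1d^2(1+4\kappa^2)}{2\kappa^2}<R,\qquad \frac{c_3-c_1(2d-1)^2}2<1. \tag{4}$$
Take $\epsilon'/\epsilon$ so close to $1$ that both inequalities survive multiplication of their left sides by $(\epsilon'/\epsilon)^2$. Let $t_n=\lceil c_n\epsilon^{-2}\ln(1/\delta)\rceil$ for $n=1,3$. For small $\epsilon$ and then small $\delta$, attainability provides an algorithm with two guarantees:

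- it fails against $q$ at time $t_1$ with probability at most $\delta^R$;
- it fails against any opponent at time $t_3$ with probability at most $\delta$.

Put $p=2-1/d\in(0,1)$, and define an opponent $O$ as follows. It draws $J'$ uniformly. During the first $t_1$ rounds, as long as Calm has been played fewer than $pt_1$ times, it independently draws $J''$ with mean $-d\epsilon'/\kappa$. In all other rounds it sets $J''=-1$.

Let $Q$ be play against $O$ with one change. Whenever the agent plays Plus or Minus, $J'$ is biased so that the payoff has mean $-2d\epsilon'$ in the first $t_1$ rounds and $-\epsilon'$ afterwards. We take $\epsilon$ small enough that $2d\epsilon'\le\kappa$.

Under $Q$, at most $pt_1+1$ of the first $t_1$ rounds have conditional mean payoff $-d\epsilon'$, and the rest have mean at most $-2d\epsilon'$. Since $d(2-p)=1$, these means sum to at most $-\epsilon't_1+O(1)$. Each later round has mean at most $-\epsilon'$. So the agent fails at both $t_1$ and $t_3$ with $Q$-probability tending to one as $\delta\to0$.

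Let $B$ be the event that Calm is played at least $pt_1$ times in the first $t_1$ rounds. A random sign with small mean $z$ has relative entropy $(1+o(1))z^2/2$ with respect to a fair sign. There are two cases.

If $Q(B)\ge\frac12$, let $P$ be $t_3$ rounds of play against $O$. Rounds in which Calm is played contribute nothing to $H$. Hence on $B$,
$$H\le(1+o(1))\frac{\epsilon'^2}2\big[4d^2(1-p)t_1+t_3-t_1\big]=(1+o(1))\frac{\epsilon'^2}2\big[t_3-(2d-1)^2t_1\big].$$
By Lemma 5 and (4), the agent fails against $O$ with probability greater than $\delta$.

If $Q(B)<\frac12$, let $P$ be $t_1$ rounds of play against $q$. Outside $B$, the sign $J''$ has mean $-d\epsilon'/\kappa$ in all of these rounds. Hence
$$H\le(1+o(1))\frac{\epsilon'^2}2\Big(\frac{d^2}{\kappa^2}+4d^2\Big)t_1 .$$
By Lemma 5 and (4), the agent fails against $q$ with probability greater than $\delta^R$.

Both cases contradict the guarantees, which proves (3).

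Now suppose $\rho_1<4$, and fix $d\in(\frac12,\rho_1^{-1/2})$. For any given $R$, the hypotheses of (3) hold for small $\kappa$, so $\rho_3>1$. This completes part 2.

If the pair is attainable at every ratio, take $\kappa$ small and $R=\rho_3/(\rho_1\kappa^2)$. Then (3) reads $4d(1-d)\rho_3\ge1$, and letting $d\uparrow\rho_1^{-1/2}$ gives part 3. For $\rho_1=4$, part 3 is just $\rho_3\ge1$. ∎

The opponents $q_\pm$ depend on $\epsilon$. The factor two is therefore the price of a guarantee that covers all stationary opponents at once, and need not be paid against each one.

## 6 Conclusions and Future Work

For stationary opponents in known two-player games, the criteria of Powers and Shoham can be met in a time governed by the variance of the strategy the agent ought to play, with Pareto optimal payoffs in self-play. In the limit of Definition 2, learning the opponent costs a factor of exactly two, and doing so with optimal safety costs a factor of exactly four.

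Part of the trade-off remains open. For pairs attainable at every ratio, our bounds differ when $2\le\rho_1<\frac94$. At $\rho_1=2$, for instance, the best $\rho_3$ lies between $(1+\sqrt2)/2$ and $4/3$. For a common confidence level we have determined the two factors above, but not the curve between them.

We have also counted rounds rather than computation. A round of Learner needs only the weight updates, a one-dimensional root search and one linear program, but preparing the script requires an equilibrium of largest payoff sum. Finally, it would be interesting to know whether the same sharing of risk gives sharp learning times against opponents with memory.
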